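\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf The worst-case accuracy of the ascending direction\\ for source seeking with robot swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acuaviva et al.\ steer a rigid swarm of radius $D$ along an ascending direction computed from the robots' readings of a signal. They size the swarm from a bound $2M$ on the Hessian and a lower bound $K$ on the gradient in a shell of inner radius $\epsilon$, and they conclude that the centroid ends within $\epsilon$ of the source. We show that this conclusion can fail by an unbounded factor, and we find the correct radius. Consider noiseless readings, a swarm that meets their size condition, and trajectories that stay inside the outer sphere of the shell. The smallest radius, not below $\epsilon$, that can be guaranteed has order $\epsilon+M\epsilon^2/K$ in space, however small the swarm is. In the plane, it has order $\epsilon+M\epsilon^2/(K\log^2(\epsilon/D))$. This holds for every non-degenerate deployment of robots at distinct positions, with constants that depend only on its shape. The lower bounds come from smooth signals with a single critical point, on which the swarm periodically walks down a labyrinth without sensing the descent and then travels far from the source.
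\end{abstract}

\section{Introduction}
\subsection{Aim and objectives}
A source-seeking swarm has to be designed before the signal is known. A guarantee is therefore most useful when it depends only on a few numbers that can be estimated in advance. Acuaviva, Bautista, Yao, Jimenez and Garcia de Marina \cite{source} propose such a guarantee. Their robots keep a deployment of radius $D$ and move together along a weighted sum of their readings. Suppose that the Hessian of the signal is bounded by $2M$, and that its gradient has norm at least $K$ in a shell of inner radius $\epsilon$ around the source. If $D$ is below a suitable multiple of $K/M$, then the swarm ascends in the shell. Theorem 1 of \cite{source} deduces that the swarm locates the source, and its proof takes the inner radius $\epsilon$ as the accuracy.

The difficulty is that ascending is not the same as approaching the source. Inside the $\epsilon$-ball the swarm may lose signal, and it may recover that signal along a long path outside the ball. Our objective is to measure this effect. With $\kappa=M\epsilon/K$, Theorem \ref{th: main} shows that the smallest radius, not below $\epsilon$, that these data guarantee has order
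\begin{equation*}
\epsilon\Big(1+\frac{\kappa}{\log^2(\epsilon/D)}\Big)\ \text{ in 2D},\qquad \epsilon\,(1+\kappa)\ \text{ in 3D}.
\end{equation*}
The result concerns noiseless readings and trajectories that stay inside the outer sphere of the shell. It holds for every non-degenerate deployment of robots at distinct positions that meets the size condition, with constants depending on the shape.

Thus, in the plane, an accuracy of order $\epsilon$ requires a swarm that is exponentially small in $\sqrt\kappa$. In space, no size is small enough when $\kappa$ is large.

\subsection{Literature review}
The ascending direction extends the gradient estimates for circular and spherical formations in \cite{brinon15,brinon19}. The companion paper \cite[Cor.~III.2]{companion} states that, for a fixed signal, any accuracy is reached once $D$ is small enough. Our examples depend on $D$, so they do not contradict that statement. They show that, in space, the threshold on $D$ cannot be computed from $M$, $K$ and $\epsilon$. Wang and Sitaldin \cite{wang} bound from below the error of any gradient estimate that uses one sensing circle. Their bound concerns one position, whereas ours concerns the long-run motion.

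The swarm can also be viewed as a gradient flow with a bounded bias. Such flows are known to be governed by the near-critical values of the objective, that is, the values taken where the gradient is small. Tadi\'c and Doucet \cite{tadic} use this idea and Yomdin's quantitative Sard theorem \cite{yomdin} to bound the oscillation of the objective by a power of the bias. They need more than $m$ derivatives in dimension $m$. Bolte et al.\ \cite{bolte} treat semialgebraic objectives. We use the same idea for the upper bound, but neither result applies with only a Hessian bound in dimension two or three. In the plane, this smoothness is borderline: the critical values still have measure zero \cite{bates,bkk}. We know of no published rate in this case, so we prove the one that we need.

Our labyrinth is a finite version of Whitney's arc of critical points along which a function is not constant \cite{whitney}; see \cite{dribas} for a recent construction with nested squares. It is also known that, with little smoothness, a gradient flow can have non-critical chain-recurrent points \cite{hurley}. In that setting, the perturbation of the flow is chosen freely and critical points are plentiful. Here, the signal may have only one critical point, and the perturbation is dictated by the signal itself through a prescribed deployment. Meeting these two constraints is the main work of this paper.

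\subsection{Organization}
Section \ref{sec: pre} recalls the algorithm and defines its worst-case accuracy. Section \ref{sec: tools} bounds the signal that the swarm can lose and builds a closed orbit that loses this much. Section \ref{sec: main} proves the main theorem. Section \ref{sec: design} discusses its consequences for design, and Section \ref{sec: con} concludes.

\section{Preliminaries and problem formulation}
\label{sec: pre}
We follow the setting of \cite{source}. There are $N$ robots in $\mathbb{R}^m$, $m\in\{2,3\}$, at the positions $p_c+x_i$, where $\sum_i x_i=0$. We assume that the \emph{deployment} $x=(x_1,\dots,x_N)$ is \emph{non-degenerate}, i.e., the $x_i$ span $\mathbb{R}^m$, and that the $x_i$ are pairwise distinct. Let
\begin{equation*}
D=\max_i\|x_i\|,\qquad Q=\frac{1}{ND^2}\sum_{i=1}^N x_ix_i^T,
\end{equation*}
and let $\lambda$ be the least eigenvalue of $Q$. Then $\lambda I\preceq Q\preceq I$ and $0<\lambda\le 1/2$. We call $x/D$ the \emph{shape}. The letters $c$ and $C$ denote positive constants that depend only on the shape. Those without a subscript may change from line to line.

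\begin{defn}
A \emph{signal} is a positive $C^2$ function $\sigma$ on $\mathbb{R}^m$ that tends to zero at infinity, has bounded derivatives up to order two, and has exactly one critical point, its maximum $p_\sigma$. It is \emph{admissible} for $(M,K,\epsilon,\epsilon^+)$ if its Hessian satisfies $\|H_\sigma\|\le 2M$ everywhere and $\|\nabla\sigma\|\ge K$ on the shell
\begin{equation*}
\mathcal{S}=\{p:\epsilon\le\|p-p_\sigma\|\le\epsilon^+\}.
\end{equation*}
\end{defn}

All the robots have the same velocity, so $x$ is constant. The centroid obeys
\begin{equation}
\label{eq: dyn}
\dot p_c=\frac{L_\sigma(p_c)}{\|L_\sigma(p_c)\|},\quad L_\sigma(p)=\frac{1}{ND^2}\sum_{i=1}^N\sigma(p+x_i)x_i,
\end{equation}
and it stops if it reaches a zero of $L_\sigma$. Taylor's formula gives \cite[Lemma 2]{source}
\begin{equation}
\label{eq: taylor}
L_\sigma=Q\nabla\sigma+E,\qquad \|E\|\le MD.
\end{equation}
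We assume throughout that
\begin{equation}
\label{eq: design}
2MD/\lambda<K\le 2M\epsilon.
\end{equation}
The first inequality is the condition of \cite[Prop.~1]{source}, with $2M$ as the bound on the Hessian. The second is necessary for an admissible signal to exist. Together they give $\epsilon>D/\lambda\ge 2D$.

A trajectory is \emph{confined} if $\|p_c(t)-p_\sigma\|\le\epsilon^+$ for all $t\ge0$. Remark \ref{re: conf} gives a sufficient condition for this.

\begin{problem}[worst-case accuracy]
\label{prob: acc}
Given $x,M,K,\epsilon$, find the smallest $\epsilon^*\ge\epsilon$ such that $\limsup_{t\to\infty}\|p_c(t)-p_\sigma\|\le\epsilon^*$ for every $\epsilon^+>\epsilon$, every admissible signal and every confined trajectory of (\ref{eq: dyn}).
\end{problem}

The answer will be expressed through
\begin{equation}
\label{eq: Delta}
\Delta=\begin{cases}M\epsilon^2/\log^2(\epsilon/D)&\text{if } m=2,\\ M\epsilon^2&\text{if } m=3.\end{cases}
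\end{equation}

\section{Descending along the ascending direction}
\label{sec: tools}
\subsection{The signal that can be lost}
The swarm can only descend where the gradient is small. We first bound the Lebesgue measure $|\cdot|$ of the set of values taken there.

\begin{lemma}
\label{le: sard}
Let $f:\mathbb{R}^2\to\mathbb{R}$ have a $1$-Lipschitz gradient, and let $\delta>0$. For a closed square $U$, put
\begin{equation*}
\mu(U)=\big|f(\{p\in U:\|\nabla f(p)\|\le\delta\})\big|.
\end{equation*}
If $U$ has side $r\ge2\delta$, then $\mu(U)\le Cr^2/\log^2(r/\delta)$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
The function $u=\|\nabla f\|$ is $1$-Lipschitz. Call a square of side $s\ge\delta$ \emph{marked} if it contains a point with $u\le\delta$. On a marked square, $u\le3s$ and $f$ varies by at most $4s^2$. Let $A_n$ be the supremum of $\mu(U)/r^2$ over all $f$, $\delta$ and $U$ with $r\ge2^n\delta$. Then $A_n\le4$, and $A_n$ is nonincreasing.

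Let $n\ge1$ and $r\ge2^{3n}\delta$. Cut $U$ into \emph{cells} of side $s=4^{-n}r\ge 2^n\delta$. Fix $j\in\{1,\dots,n\}$ and put
\begin{equation*}
\ell=2^{-j}r,\quad \gamma=288\,\ell/n\ge5s,\quad \phi=u\,\mathbf{1}_{\{u\le\gamma\}}.
\end{equation*}
Let $U'$ be a dyadic subsquare of side $\ell$. Call a segment across $U'$, parallel to a side, \emph{good} if the integral of $\phi$ on it is at most $\gamma^2/4$.

If a good segment meets a marked cell, then $u<\gamma$ on the whole segment. Otherwise, the passage of $u$ from $3s$ to $\gamma$ would contribute at least $(\gamma^2-9s^2)/2>\gamma^2/4$ to the integral. Hence $f$ varies by at most $\gamma^2/4$ on that segment. Any two perpendicular segments across $U'$ intersect. Therefore, on the union of the marked cells of $U'$ that meet good segments of both directions, $f$ varies by at most $8s^2+\gamma^2/2\le\gamma^2$.

Every other marked cell of $U'$ lies in a row or column of cells that contains no good segment. Such a row or column has area $s\ell$, and the integral of $\phi$ on it is at least $s\gamma^2/4$. These cells thus have total area at most $8\ell\gamma^{-2}\int_{U'}\phi$, and
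\begin{equation*}
\mu(U')\le\gamma^2+8A_n\ell\gamma^{-2}\int_{U'}\phi.
\end{equation*}
Summing over $U'$ gives
\begin{equation*}
\mu(U)\le\Big(\frac{288}{n}\Big)^2r^2+\frac{nA_n}{36}\int_U\frac{\phi}{\gamma}.
\end{equation*}
At each point, the sum of $\phi/\gamma$ over $j$ is at most $2$, by comparison with a geometric series. Averaging over $j$ yields $A_{3n}\le(288/n)^2+A_n/18$. Hence $(3n)^2A_{3n}\le9\cdot288^2+n^2A_n/2$, so $n^2A_n$ is bounded along the powers of $3$. By monotonicity, $A_n\le C/n^2$ for all $n\ge1$.
\end{proof}

\begin{prop}
\label{pro: loss}
Let $y(t)=\sigma(p_c(t))$ along a confined trajectory for an admissible signal. Then $y(t_1)-y(t_2)\le C\Delta$ whenever $t_1<t_2$. Moreover, along any trajectory, $\dot y\ge\lambda K/3$ while $p_c\in\mathcal{S}$.
\end{prop}
\begin{proof}
By (\ref{eq: taylor}), $\nabla\sigma^TL_\sigma\ge\|\nabla\sigma\|(\lambda\|\nabla\sigma\|-MD)$. Thus $\dot y>0$ wherever $\|\nabla\sigma\|>MD/\lambda$. In $\mathcal{S}$, (\ref{eq: design}) gives $\nabla\sigma^TL_\sigma\ge\frac\lambda2\|\nabla\sigma\|^2$ and $\|L_\sigma\|\le\frac32\|\nabla\sigma\|$, which proves the second claim.

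Let $\mathcal{V}$ be the set of values of $\sigma$ at the points of the closed $\epsilon$-ball around $p_\sigma$ where $\|\nabla\sigma\|\le MD/\lambda$. Suppose that $y(t_1)>y_*>y(t_2)$. At the first time after $t_1$ with $y=y_*$, we cannot have $\dot y>0$, so $y_*\in\mathcal{V}$. Hence $y(t_1)-y(t_2)\le|\mathcal{V}|$.

Taylor's formula at $p_\sigma$ gives $|\mathcal{V}|\le M\epsilon^2$. If $m=2$, apply Lemma \ref{le: sard} to $\sigma/(2M)$ with $r=2\epsilon$ and $\delta=D/(2\lambda)$. Since $r/\delta=4\lambda\epsilon/D>4$, we have $\log(r/\delta)\ge c\log(\epsilon/D)$, and so $|\mathcal{V}|\le C\Delta$.
\end{proof}

\subsection{Variations that the swarm cannot sense}
The rest of this section shows that a loss of order $\Delta$ can occur over and over. We write $p=(X,Y,Z)$ and call $Z$ vertical. If $m=2$, every mention of $Y$ is to be omitted.

We work with a \emph{normalized} deployment: $\sum_ix_ix_i^T=\nu I$, the $X$-coordinates $a_i$ of the $x_i$ are pairwise distinct, and the radius is a small constant $D_0$, fixed after Lemma \ref{le: fold}. Every deployment is brought to this form by an invertible linear map, namely $Q^{-1/2}$ followed by a generic rotation and a scaling. Define
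\begin{equation*}
G[g](p)=\frac1\nu\sum_{i=1}^N g(p+x_i)x_i,
\end{equation*}
which is a positive multiple of $L_g$. It is linear in $g$, it equals $\nabla g$ if $g$ is affine, and it vanishes when all the readings agree.

Let $\rho=\frac14\min_{i\ne l}|a_i-a_l|\le D_0/2$. Fix a smooth $b_0:\mathbb{R}\to[0,1]$ that equals $1$ exactly on $[-1,1]$ and vanishes outside $(-2,2)$, and put $b(X)=b_0(X/\rho)$. For an integer $j$, define the \emph{wall} $\mathcal{W}_j=\{|X-j|\le\rho\}$ and the map
\begin{equation*}
\Phi_j(p)=p-\sum_{i=1}^N b(X-j-a_i)\,x_i.
\end{equation*}
At most one term of the sum is nonzero. Hence $\Phi_j$ moves points by at most $D_0$. It is the identity for $|X-j|\ge2D_0$, and $\partial_Z\Phi_j=e_Z$. Its key property is
\begin{equation}
\label{eq: fold}
\Phi_j(p+x_i)=p+(1-b(X-j))\,x_i\quad\text{if }|X-j|\le2\rho.
\end{equation}
Thus, while the centroid is in $\mathcal{W}_j$, all the robots read the same value of any function of $\Phi_j$.

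\begin{lemma}
\label{le: fold}
The following statements hold.
\begin{enumerate}
\item[(a)] The fields $V_X=G[e_X^T\Phi_0]$ and $V_Z=G[e_Z^T\Phi_0]$ depend only on $X$. They equal $(1-b)e_X$ and $(1-b)e_Z$ for $|X|\le2\rho$, and $e_X$ and $e_Z$ for $|X|\ge3D_0$. Also, $e_X^TV_X>0$ for $|X|>\rho$, and $\|V_X\|,\|V_Z\|\le C_1e_X^TV_X$, where $C_1\ge1$ does not depend on $D_0$.
\item[(b)] Let $v$ be a smooth vector field supported in $\{|X-j|\le2\rho\}$, and let $h_v(p)=\sum_iv(p-x_i)^Tx_i$. Then $G[h_v]=v$ for $|X-j|\le2\rho$, and $G[h_v]=0$ for $|X-j|\ge3D_0$.
\item[(c)] If $r$ is a nondecreasing function of $X$, then $\|G[r]\|\le C_2e_X^TG[r]$, where $C_2=D_0/(2\rho)\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The dependence on $X$ alone and the explicit values follow from the definition of $\Phi_0$ and (\ref{eq: fold}). For $|X|\ge2\rho$, put $b_{il}=b(X+a_i-a_l)$, so that
\begin{equation*}
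e_X^TV_X=1-\frac1\nu\sum_{i,l}b_{il}a_ia_l.
\end{equation*}
The matrix $(b_{il})$ has zero diagonal and at most one nonzero entry in each row and column. Since $a_ia_l<(a_i^2+a_l^2)/2$ for $i\ne l$, and $\sum_ia_i^2=\nu$, the right side is positive. Compactness of $\{2\rho\le|X|\le3D_0\}$ now gives $C_1$. As functions of $X/D_0$, both fields are unchanged by scaling the deployment.

(b) If $|X-j|\le2\rho$, then $v(p+x_i-x_l)=0$ for $i\ne l$. Hence $G[h_v](p)=\nu^{-1}\sum_ix_ix_i^Tv(p)=v(p)$. If $|X-j|\ge3D_0$, every term vanishes.

(c) With $r_i=r(X+a_i)$, we have
\begin{equation*}
G[r]=\frac{1}{2N\nu}\sum_{i,l}(r_i-r_l)(x_i-x_l).
\end{equation*}
Each summand has norm at most $2D_0|r_i-r_l|$ and $X$-component at least $4\rho|r_i-r_l|$.
\end{proof}

From now on, $D_0=1/(1000\,C_1)$.

\subsection{A labyrinth with a hidden descent}
A \emph{route} is an oriented self-avoiding path in the lattice $\mathbb{Z}^m$. The \emph{sleeve} of an edge is the set of points within $1/4$ of it in the maximum norm. A route is \emph{hidden} in a function $F$ if each of its edges has one of two properties: either $F$ is constant on the sleeve, or the edge is vertical, lies in a plane $X=j$, and $F$ is a function of $\Phi_j$ on the sleeve. We write $p^l$ for the $l$-th coordinate of $p$, so that $p^m=Z$.

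\begin{defn}
\label{de: block}
A \emph{block} with drop $\omega\ge1$ and integer sides $s_1,\dots,s_m$ is a smooth $F:\mathbb{R}^m\to[0,\omega]$ such that:
\begin{enumerate}
\item[B1)] $\partial_ZF\ge0$, $F=0$ for $Z\le\frac14$, and $F=\omega$ for $Z\ge s_m-\frac14$. For $l<m$, $\partial_lF=0$ where $p^l\notin(0,s_l)$.
\item[B2)] The first partial derivatives of $F$ are bounded by $A\sqrt\omega$, and the second ones by $A^2$.
\item[B3)] A route hidden in $F$ goes from the relative interior of the top face of $\prod_l[0,s_l]$ to that of the bottom face. Apart from its ends, it lies in the interior of this box.
\end{enumerate}
\end{defn}

The constant $A$ depends only on the shape, and it is fixed in the next proof.

\begin{lemma}
\label{le: block}
There is an integer $C_3\ge100$ such that, for every $n\ge0$, some block has drop $2^{mn}$ and sides at most
\begin{equation*}
w_n=\begin{cases}C_3(n+1)2^n&\text{if }m=2,\\ C_3\lceil8^{n/2}\rceil&\text{if }m=3.\end{cases}
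\end{equation*}
\end{lemma}
\begin{proof}
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. For $A$ large, $\chi(e_Z^T\Phi_1)$ is a block with drop $1$ and box $[0,2]^{m-1}\times[0,1]$. Its route is the central vertical edge. We also take $A$ so large that $|\chi'|\le A/2$ and $|\chi''|\le A^2/2$. We now double the drop of a block $F$ in two ways.

\emph{Vertical doubling.} Take $F(p)+F(p-s_me_Z)$. Near each point, one of the two terms is constant, so B1 and B2 hold with the vertical side $2s_m$. Join the end of the upper route to the start of the lower one by a shortest lattice path in the plane $Z=s_m$. The function equals $\omega$ on the new sleeves, so B3 holds.

\emph{Doubling in a direction $l<m$.} Let $\gamma=\lceil\sqrt\omega\rceil$, $u=p^l-s_l-\gamma$ and $p'=p-(s_l+2\gamma)e_l$. Define
\begin{align*}
F_1&=\omega+\chi\Big(\frac{-u}{\gamma}\Big)F(p)+\chi\Big(\frac u\gamma\Big)\big(F(p')-\omega\big),\\
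F_2&=\chi\Big(1+\frac Z\gamma\Big)F_1+\chi\Big(\frac{Z-s_m}{\gamma}\Big)(2\omega-F_1).
\end{align*}
Both functions take values in $[0,2\omega]$ and are nondecreasing in $Z$. After a translation by $\gamma e_Z$, $F_2$ satisfies B1 with $s_l$ replaced by $2s_l+2\gamma$ and $s_m$ by $s_m+2\gamma$.

In each formula, at most one cutoff varies near a given point, and there the function that it multiplies does not depend on the variable of the cutoff. Hence each partial derivative is of one of two kinds. It may be an old one times a number in $[0,1]$. Otherwise, it is a single new term, bounded by $\frac{A}{2\gamma}2\omega$ if it has order one, and by $\frac{A^2}{2\gamma^2}2\omega$ or $\frac{A}{2\gamma}A\sqrt\omega$ if it has order two. So $F_1$ and then $F_2$ obey the same bounds B2 as $F$.

The new route descends from $Z=s_m+\gamma$ to the first copy and follows its route. It then runs in the plane $Z=0$ to $u=0$, climbs to $Z=s_m$, and runs in that plane to the second copy, using shortest paths. Finally, it follows the second route and descends to $Z=-\gamma$. On the sleeves of the two copies, $F_2$ equals $\omega+F(p)$ and $F(p')$. On the other sleeves, it equals $2\omega$ before the copies, $\omega$ between them, and $0$ after them. This proves B3.

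A round consists of one doubling in each of the $m$ directions. After $n$ rounds, the drop is $2^{mn}$, and the largest side $\ell_n$ satisfies $\ell_{n+1}\le2\ell_n+C2^{mn/2}$. Dividing by $2^{n+1}$ and summing proves the claim.
\end{proof}

The last recursion explains the role of the dimension. A block of size $w$ has a drop of order $w^2$ in space, but $w^2/\log^2w$ in the plane.

\subsection{Closing the loop}
A block does not push the swarm along its route, so an arbitrarily weak extra term can do the steering. We choose this term strictly increasing in $Z$, which also removes all the critical points of the block. Two long lanes of slope $k$ then lead from the bottom of the block back to its top.

\begin{prop}
\label{pro: loop}
There is a constant $C_4$ with the following property. Let $w=w_n$, $\omega=2^{mn}$, $C_4\le k\le\omega/(C_4w)$ and $R=\omega/(4k)$. Then there is a smooth $\hat g:\mathbb{R}^m\to\mathbb{R}$ such that:
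\begin{enumerate}
\item[(a)] $\hat g\to-\infty$ at infinity, $\nabla\hat g$ is bounded, and $\|H_{\hat g}\|\le C$. The only critical point is $q_*=41w\,e_Z$, and $\|\nabla\hat g\|\ge ck$ outside the ball of radius $100w$ around $q_*$.
\item[(b)] This ball contains a closed rectangle $\mathcal{G}$ (a segment if $m=2$) transversal to $G[\hat g]$. Every orbit of $G[\hat g]$ from $\mathcal{G}$ reaches $X=R$ and returns to the relative interior of $\mathcal{G}$, staying within $2R$ of $q_*$. The return map is continuous.
\end{enumerate}
\end{prop}
\begin{proof}
We take $C_4\ge10^6$. Since $\omega\le w^2$, we have $k\le w/C_4$, and also $R\ge10^5w$. No constant $c$ or $C$ below depends on $C_4$. Put $\alpha=10^{-3}$. All the auxiliary functions are smooth. The functions $S$ and $\beta_i$ have first derivatives $O(1/w)$ and second derivatives $O(1/w^2)$, and $0\le\beta_i\le1$.

\emph{Step 1: the landscape.} Let $F$ be the block of Lemma \ref{le: block}. Choose:
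\begin{itemize}
\item an odd nondecreasing $S(Z)$, equal to $Z/w$ on $[0,w/2]$ and to $1$ on $[w,\infty)$;
\item a ramp $r(X)$ with $0\le r'\le1$ and $|r''|\le C/k$, such that $r=0$ for $X\le4w$, $r'=1$ on $[4w+k,3R/2]$, and $r'=0$ for $X\ge2R$; hence $0\le kr\le\omega/2$;
\item $\beta_1$, equal to $1$ on $[-w,R]$ and to $0$ outside $(-2w,R+w)$, with $|\beta_1'|\le2/w$;
\item an even $\beta_2$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,30w]$ and to $0$ on $[31w,\infty)$.
\end{itemize}
With $\beta=\beta_1(X)\beta_2(Y)\beta_2(Z)$ and $\chi_*=\chi(X/w-1)$, define
\begin{align}
g_0={}&(1-\chi_*)(2F-\omega)+\chi_*\big(\omega-kr(X)\big)S(Z)\nonumber\\
&+\alpha kZ(1-\beta).\label{eq: g0}
\end{align}
Consider the cylinder and the box
\begin{align*}
\mathcal{C}&=\{X^2+Y^2\le9R^2,\ |Z|\le33w\},\\
\mathcal{B}&=[-2w,R+w]\times[-31w,31w]^{m-1}.
\end{align*}
By B2, $\omega\le w^2$ and $k\le w$, we have on $\mathcal{C}$
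\begin{equation}
\label{eq: up}
|g_0|\le Cw^2,\quad\|\nabla g_0\|\le Cw,\quad\|H_{g_0}\|\le C.
\end{equation}
All three terms of (\ref{eq: g0}) are nondecreasing in $Z$. Moreover,
\begin{equation}
\label{eq: low}
\begin{aligned}
\partial_Zg_0&\ge\alpha k&&\text{outside }\mathcal{B},\\
\|\nabla g_0\|&\ge k/4&&\text{on }\mathcal{B}\cap\{X\ge5w\}.
\end{aligned}
\end{equation}
The first line holds because $\beta=0$ there. For the second, $\partial_Zg_0\ge\omega/(2w)\ge k$ if $|Z|\le w/2$, and $|\partial_Xg_0|\ge k/2-62\alpha k$ otherwise.

Extend the route of $F$ at both ends. It now starts at $q_+=(3w,0,12w)$ and reaches the top of the block by moving along $X$, then along $Y$, then down. From the bottom of the block, it reaches $q_-=(3w,0,-12w)$ by moving down, then along $Y$, then along $X$. On the new sleeves $g_0=\pm\omega$, so the whole route is hidden in $g_0$.

\emph{Step 2: the steering term.} Call the edges of the route that are parallel to $e_X$ its \emph{$X$-edges}. We need a function $\varsigma$ that equals $\pm1$ on the sleeve of each $X$-edge with direction $\pm e_X$, equals $-1$ for $Z\ge w$, and equals $1$ for $Z\le-w$. Sleeves of oppositely directed $X$-edges are disjoint. So we can choose a suitable function of $(X,Y)$ at each integer height, and interpolate between consecutive heights with $\chi$. Then $\partial_Z\varsigma$ vanishes outside
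\begin{equation*}
J=\{|Z|\le w,\ \operatorname{dist}(Z,\mathbb{Z})\ge1/3\}.
\end{equation*}
Let $\theta(Z)$ be nondecreasing, with $\theta'=1$ on $J$, and $\theta'=0$ where $|Z|\ge w$ or $\operatorname{dist}(Z,\mathbb{Z})\le1/4$. Put
\begin{equation*}
h=X\varsigma+D_0Z+\Lambda\theta(Z),
\end{equation*}
with $\Lambda$ so large that $\partial_Zh\ge D_0$ within distance $1$ of $\mathcal{C}$. Let $\Phi$ equal $\Phi_j$ where $|X-j|\le1/2$, for $j=0,\dots,3w$, and the identity elsewhere. Then $\partial_Z(h\circ\Phi)\ge D_0$ on $\mathcal{C}$.

The term $h\circ\Phi$ will carry the swarm between walls. To steer it inside them, delete the $X$-edges from the route. Each remaining piece, possibly a single vertex, lies in a plane $X=j$. Its \emph{chamber} consists of the points of $\mathcal{W}_j$ at maximum-norm distance less than $1/5$ from it. Its \emph{entry gate} and \emph{exit gate} are the squares (segments if $m=2$) in $\partial\mathcal{W}_j$ of half-sides $1/10$ and $1/20$, centered where the preceding and the following $X$-edge cross $\partial\mathcal{W}_j$.

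There are two special cases. The exit gate of $q_-$ is centered at $q_-+\rho e_X$. The chamber of $q_+$ is $\mathcal{W}_{3w}\cap\{|Y|<7w,\ 2w<Z<24w\}$, and its entry gate is
\begin{equation*}
\mathcal{G}=\{X=3w+\rho,\ |Y|\le6w,\ 3w\le Z\le23w\}.
\end{equation*}
The chambers are pairwise disjoint.

Start from the field $v=\sum_{j=0}^{3w}b(X-j)\varsigma e_X$, which points into each chamber at its entry gate and out of it at its exit gate. Modify $v$ in a compact subset of the interior of each chamber, so that every orbit from the entry gate stays in the chamber until it reaches the exit gate.

To do so, join the centers of the two gates by a smooth embedded arc through the interior of the chamber. Let the arc be parallel to $e_X$ near its ends, and let it meet a thin layer behind the entry gate only in its initial straight segment. Make $v$ nonzero and tangent along the arc. By continuous dependence, the orbits that leave the layer close enough to the arc reach the exit gate. Finally, add in the layer a contraction of $(Y,Z)$ towards the arc, strong enough that all the orbits from the entry gate leave the layer that close.

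With $h_v$ as in Lemma \ref{le: fold}(b), which we apply to each wall by linearity, set
\begin{equation*}
g=g_0+\eta\,(h\circ\Phi+\tau h_v).
\end{equation*}
First choose $\tau>0$ so small that $\partial_Z(h\circ\Phi+\tau h_v)>0$ on $\mathcal{C}$; Step 3 imposes one more smallness condition on $\tau$, independent of $\eta$. Then choose $\eta\in(0,1/R]$ so small that $g-g_0$, its gradient and its Hessian have norm at most $\alpha/2$ on $\mathcal{C}$. Thus, on $\mathcal{C}$, we have $\partial_Zg>0$, and $g$ satisfies (\ref{eq: up}), and (\ref{eq: low}) with the right sides halved.

\emph{Step 3: the way down.} When the centroid is in a chamber, all the robots are in one sleeve, or in the region where $g_0=\omega$. Since the route is hidden, (\ref{eq: fold}) gives $G[g_0]=G[h\circ\Phi]=0$. Hence $G[g]=\eta\tau v$, and orbits go from the entry gate to the exit gate.

Now let the centroid be between two consecutive walls and within $1/5$ of an $X$-edge with direction $\pm e_X$. On the sleeve, $g_0$ is constant and $h=\pm X+D_0Z$ up to a constant. Therefore
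\begin{equation*}
G[g]/\eta=\pm V_X+D_0V_Z+\tau G[h_v],
\end{equation*}
where $V_X$ and $V_Z$ are evaluated at $X-j$ for the nearest wall $\mathcal{W}_j$. Say that a field \emph{advances with slope} $s$ if its $X$-component is nonzero and has the sign $\pm$, and its other components are at most $s$ times as large in modulus. Lemma \ref{le: fold} gives three cases.
\begin{itemize}
\item For $\rho\le|X-j|\le2\rho$, the field is $\pm(1-b+\tau b)e_X+(1-b)D_0e_Z$. It advances with slope $D_0$.
\item For $2\rho\le|X-j|\le3D_0$, it advances with slope $2C_1$ if $\tau$ is small, because $C_1D_0=10^{-3}$ and $e_X^TV_X$ has a positive minimum there.
\item Elsewhere, it equals $\pm e_X+D_0e_Z$.
\end{itemize}
Along the edge, $Y$ and $Z$ change by at most $D_0+12C_1D_0<1/20$. So each exit gate is carried into the next entry gate. By induction, $\mathcal{G}$ is carried into the exit gate of $q_-$.

\emph{Step 4: the way back.} The two \emph{lanes} are the components of
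\begin{equation*}
\{3w+\rho\le X\le R+w,\ |Y|\le29w,\ 2w\le|Z|\le29w\}.
\end{equation*}
We take the sign $+$ on the lower lane and $-$ on the upper one. We claim that $G[g]$ advances on each lane, and that $Y$ and $Z$ change by at most $w$ along any orbit segment in it.

For $X\le3w+1/2$, the estimates of Step 3 apply. For $3w+1/2\le X\le R-1$,
\begin{equation*}
G[g]=\pm kG[r]+\eta(\pm e_X+D_0e_Z).
\end{equation*}
This field advances with slope $D_0$ for $X\le4w-1$, with slope $\eta$ for $X\ge4w+k+1$, and with slope $C_2$ in between, by Lemma \ref{le: fold}(c). The change so far is at most $1/20+D_0w+C_2(k+2)+\eta R$, which is below $w/2$ if $C_4$ is large.

For $R-1\le X\le3R/2$ and $|Y|,|Z|\le29w$, Taylor's formula and (\ref{eq: up}) show that $G[g]/k$ is within $C/k$ of
\begin{equation}
\label{eq: turn}
\frac{\nabla g_0}{k}=\begin{bmatrix}-S-\alpha Z\beta_1'\\0\\(\omega/k-r)S'+\alpha(1-\beta_1)\end{bmatrix}.
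\end{equation}
We take $C_4$ so large that $C/k\le\alpha^3$. Since $|\alpha Z\beta_1'|\le0.058$, the field advances with slope $3\alpha$ on the remaining part of the lanes, which has length $w+1$. This proves the claim.

Hence our orbits reach $X=R+w$ with $-14w\le Z\le-10w$ and $|Y|\le2w$. Beyond this plane $\beta_1=0$, so $Z$ increases and can serve as the parameter. Put $\xi=\alpha(X-R-w)$. By (\ref{eq: turn}), $|\mathrm{d}Y/\mathrm{d}Z|\le\alpha$ and
\begin{equation*}
\frac{\mathrm{d}\xi}{\mathrm{d}Z}\in\begin{cases}[0.9,\,1.1]&\text{if }Z\le-w,\\ {}[-1.1,\,1.1]&\text{if }|Z|\le w,\\ {}[-1.1,\,-0.9]&\text{if }Z\ge w.\end{cases}
\end{equation*}
Thus $5w\le\xi\le17w$ while $|Z|\le w$, and $X$ stays below $3R/2$. The orbits come back to $X=R+w$ with $5w\le Z\le20w$ and $|Y|\le3w$. The upper lane takes them to $X=3w+\rho$ with $4w\le Z\le21w$ and $|Y|\le4w$, which is in the relative interior of $\mathcal{G}$. All the gates and planes above are crossed transversally, so the return map is continuous. The whole orbit lies in $\{0\le X\le3R/2,\ |Y|,|Z|\le29w\}$.

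\emph{Step 5: adding the source.} For a constant $B\ge1$, let
\begin{equation*}
g_1=\zeta(Z)-k\sqrt{w^2+X^2+Y^2}.
\end{equation*}
Here $\zeta=BwZ$ for $Z\le40w$, $\zeta'=-Bw$ for $Z\ge42w$, $|\zeta''|\le CB$, and $\zeta'$ vanishes only at $41w$. Let $\beta_3(X,Y)$ equal $1$ within radius $2R$ and $0$ beyond radius $3R$. Let $\beta_4(Z)$ equal $1$ for $|Z|\le32w$ and $0$ for $|Z|\ge33w$, with $Z\beta_4'\le0$. Define
\begin{equation*}
\hat g=g_1+\beta_3\beta_4\,(g-g_1).
\end{equation*}
Then $\hat g=g$ near $\mathcal{B}$ and at all the points visited by the robots in Steps 3 and 4. This proves (b).

On $\mathcal{C}$, $|g-g_1+BwZ|\le Cw^2$ with $C$ independent of $B$. We can therefore fix $B$ so that $\beta_4'(g-g_1)\ge0$ on $\mathcal{C}$. There, $\partial_Z\hat g$ is at least a convex combination of $Bw$ and $\partial_Zg$. Outside $\mathcal{C}$, $\hat g=g_1$. Hence, on $\{Z\le40w\}$, $\partial_Z\hat g$ is positive, and it is at least $\alpha k/2$ outside $\mathcal{B}$.

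On $\{Z\ge40w\}$, the only critical point of $g_1$ is $q_*$, and $\|\nabla g_1\|\ge k/2$ if $Z\ge42w$ or $X^2+Y^2\ge w^2$. The set $\mathcal{B}\cap\{X\le5w\}$ lies within $100w$ of $q_*$, and (\ref{eq: low}) covers the rest of $\mathcal{B}$. The upper bounds in (a) follow from (\ref{eq: up}), which also holds for $g_1$, and from the form of $g_1$ outside $\mathcal{C}$.
\end{proof}

\section{Worst-case accuracy with single-integrator robots}
\label{sec: main}
We now return to a general deployment and solve Problem \ref{prob: acc} up to constant factors.

\begin{theorem}
\label{th: main}
Let $m\in\{2,3\}$, let $x$ be a non-degenerate deployment of robots at distinct positions, assume (\ref{eq: design}), and let $\Delta$ be as in (\ref{eq: Delta}). There are constants $c,C,C_0>0$, depending only on the shape, such that:
\begin{enumerate}
\item[(i)] For every admissible signal and every confined trajectory of (\ref{eq: dyn}),
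\begin{equation*}
\limsup_{t\to\infty}\|p_c(t)-p_\sigma\|\le\epsilon+C\Delta/K.
\end{equation*}
\item[(ii)] Suppose that $\Delta/K\ge C_0\epsilon$ and $\epsilon^+\ge C\Delta/K$. Then there are an admissible $C^\infty$ signal and a nonempty open set of initial positions whose trajectories are confined and satisfy
\begin{align*}
\liminf_{t\to\infty}\|p_c(t)-p_\sigma\|&<\epsilon,\\
\limsup_{t\to\infty}\|p_c(t)-p_\sigma\|&\ge c\Delta/K.
\end{align*}
At least one of these trajectories is periodic.
\end{enumerate}
Consequently, $c(\epsilon+\Delta/K)\le\epsilon^*\le\epsilon+C\Delta/K$.
\end{theorem}
\begin{proof}
(i) The function $y(t)=\sigma(p_c(t))$ is bounded, and Proposition \ref{pro: loss} gives $\limsup y-\liminf y\le C\Delta$. Since $\dot y\ge\lambda K/3$ in $\mathcal{S}$, the centroid visits the closed $\epsilon$-ball at arbitrarily late times. If it is at distance $\epsilon+s$ from the source, then it has spent a time of at least $s$ in $\mathcal{S}$ since its last visit. During that time, $y$ has grown by at least $\lambda Ks/3$. Hence the upper limit of $s$ is at most $3C\Delta/(\lambda K)$.

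(ii) Let $T$ be a linear map that normalizes $x$, chosen so that $DT$ depends only on the shape. For $\hat g$ as in Proposition \ref{pro: loop}, put
\begin{equation*}
\tilde\sigma(p)=c_1MD^2\,\hat g(Tp),\qquad p_\sigma=T^{-1}q_*,
\end{equation*}
with $c_1$ so small that $\|H_{\tilde\sigma}\|\le M$. The vector $TL_{\tilde\sigma}(p)$ is a positive multiple of $G[\hat g](Tp)$. Thus $T$ maps the orbits of (\ref{eq: dyn}) to those of $G[\hat g]$. The preimage of the ball in Proposition \ref{pro: loop} lies within a distance $C_5wD$ of $p_\sigma$, and outside it $\|\nabla\tilde\sigma\|\ge c_2MDk$.

We choose the parameters as follows. Let
\begin{equation*}
k=\max\{C_4,1/c_2\}\,K/(MD).
\end{equation*}
Then $c_2MDk\ge K$, and $k\ge C_4$ because $K>4MD$. Let $n$ be the largest integer with $C_5w_nD\le\epsilon/2$. Since $\Delta\le3M\epsilon^2$, the hypothesis gives $\epsilon/D\ge C_0$, so $n$ exists if $C_0$ is large. As $w_{n+1}\le4w_n$, the number $w=w_n$ is comparable to $\epsilon/D$, and $n+1\le C\log(\epsilon/D)$. The formula for $w_n$ then gives $\omega\ge c\Delta/(MD^2)$. Therefore
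\begin{equation*}
\frac{\omega}{kw}\ge\frac{c\Delta}{K\epsilon}\ge cC_0\ge C_4
\end{equation*}
for $C_0$ large, and Proposition \ref{pro: loop} applies. We also have $n+1\ge c\log(\epsilon/D)$, so $\omega\le C\Delta/(MD^2)$. Hence $DR$ is comparable to $\Delta/K$.

Every trajectory from $T^{-1}\mathcal{G}$ thus stays within $C\Delta/K$ of $p_\sigma$. It alternates forever between distances at most $\epsilon/2$ and at least $c\Delta/K$. The trajectories through the relative interior of $T^{-1}\mathcal{G}$ cover an open set. By Brouwer's theorem, the return map has a fixed point, which gives a periodic trajectory.

It remains to make $\tilde\sigma$ a signal. Fix a smooth $\Psi$ with $0<\Psi'\le1$, bounded $\Psi''$, $\Psi(-\infty)=0$, and $\Psi(y)=y+1$ for $y\ge0$. Let $y_0$ be the minimum of $\tilde\sigma$ on the ball of radius $\epsilon^++D$ around $p_\sigma$, and set
\begin{equation*}
\sigma=a\,\Psi\big((\tilde\sigma-y_0)/a\big).
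\end{equation*}
This function is positive, tends to zero at infinity, and has $p_\sigma$ as its only critical point. Since $\nabla\tilde\sigma$ is bounded, $\|H_\sigma\|\le2M$ for $a$ large. On that ball, $\sigma-\tilde\sigma$ is constant. So $\sigma$ is admissible, and the trajectories above are unchanged.

Finally, the lower bound on $\epsilon^*$ follows from (ii) if $\Delta/K\ge C_0\epsilon$. Otherwise, it follows from the requirement $\epsilon^*\ge\epsilon$ in Problem \ref{prob: acc}.
\end{proof}

\begin{remark}
\label{re: conf}
Let $r_0=\max\{\epsilon,\|p_c(0)-p_\sigma\|\}$. A trajectory is confined if $\epsilon^+>r_0+3Mr_0^2/(\lambda K)$. Indeed, until the outer sphere is reached, each stay in $\mathcal{S}$ starts within $r_0$ of the source, where $\sigma\ge\sigma(p_\sigma)-Mr_0^2$. By Proposition \ref{pro: loss}, the stay lasts at most $3Mr_0^2/(\lambda K)$.
\end{remark}

\section{Consequences for the design of the swarm}
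\label{sec: design}
With $\kappa=M\epsilon/K$, the size condition in (\ref{eq: design}) reads $D<\lambda\epsilon/(2\kappa)$. For a swarm close to this size and large $\kappa$, the ratio $\epsilon^*/\epsilon$ has order $\kappa/\log^2\kappa$ in the plane and $\kappa$ in space. Hence the inner radius of the shell is not a valid accuracy in \cite[Theorem 1]{source}, in either dimension.

In the plane, $\epsilon^*\le\Gamma\epsilon$ requires $D\le\epsilon\exp(-c\sqrt{\kappa/\Gamma})$. Conversely, (\ref{eq: design}) and $D\le\epsilon\exp(-C\sqrt\kappa)$ give $\epsilon^*\le2\epsilon$. In space, shrinking the swarm gains at most a constant factor.

Changing the speed does not change the orbits, so the examples also apply to $\dot p_c=L_\sigma(p_c)$. For a regular polygon, this is continuous-time ascent along the gradient estimate of \cite{brinon15}.

The examples rely on very weak slopes inside the $\epsilon$-ball. The hypotheses of \cite{source} allow such slopes, but we make no claim that the orbits survive sensor noise. The same feature suggests a repair.

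\begin{remark}
Assume that $\lambda^{3/2}K\ge4MD$, and let the swarm halt as soon as $\|L_\sigma\|\le\lambda K/2$. By (\ref{eq: taylor}), it cannot halt in $\mathcal{S}$. While it moves, $s=\|Q^{-1/2}L_\sigma\|\ge\|L_\sigma\|>\lambda K/2$, and
\begin{equation*}
\nabla\sigma^TL_\sigma=(L_\sigma-E)^TQ^{-1}L_\sigma\ge s\big(s-MD/\sqrt\lambda\big).
\end{equation*}
So the signal at the centroid grows at a rate of at least $\lambda K/4$. Every confined trajectory therefore halts in finite time inside the $\epsilon$-ball. The lower bound of Theorem \ref{th: main} is thus a limit of the law (\ref{eq: dyn}), and not of the source-seeking problem.
\end{remark}

\section{Conclusions and future work}
\label{sec: con}
For rigid swarms with noiseless readings, we have determined the accuracy that the ascending direction guarantees on confined trajectories, given a Hessian bound and a gradient bound in a shell. The answer is sharp up to factors that depend on the shape, and it differs between the plane and space.

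Our lower-bound constants deteriorate as the robots get closer to each other. It remains open how the worst case depends on $N$ when the deployment approaches one of the continuous distributions of \cite{source}. It would also be useful to find the sharp accuracy when third derivatives are bounded, or when the readings are noisy.

\begin{thebibliography}{99}
\bibitem{source} A.~Acuaviva, J.~Bautista, W.~Yao, J.~Jimenez, and H.~Garcia de Marina, ``Resilient source seeking with robot swarms,'' arXiv:2309.02937, 2023.
\bibitem{brinon15} L.~Bri\~n\'on-Arranz, L.~Schenato, and A.~Seuret, ``Distributed source seeking via a circular formation of agents under communication constraints,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~3, no.~2, pp.~104--115, 2016.
\bibitem{brinon19} L.~Bri\~n\'on-Arranz, A.~Renzaglia, and L.~Schenato, ``Multirobot symmetric formations for gradient and Hessian estimation with application to source seeking,'' \emph{IEEE Trans. Robot.}, vol.~35, no.~3, pp.~782--789, 2019.
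\bibitem{companion} A.~Acuaviva, H.~Garcia de Marina, and J.~Jimenez, ``Source-seeking problem with robot swarms,'' arXiv:2408.10152, 2024.
\bibitem{wang} B.~Wang and I.~Sitaldin, ``Partial-scan-and-move source seeking for mobile robots,'' arXiv:2609.23786, 2026.
\bibitem{tadic} V.~B. Tadi\'c and A.~Doucet, ``Asymptotic bias of stochastic gradient search,'' arXiv:1709.00291, 2017.
\bibitem{yomdin} Y.~Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, vol.~264, pp.~495--515, 1983.
\bibitem{bolte} J.~Bolte, T.~Le, E.~Moulines, and E.~Pauwels, ``Inexact subgradient methods for semialgebraic functions,'' arXiv:2404.19517, 2024.
\bibitem{bates} S.~M. Bates, ``Toward a precise smoothness hypothesis in Sard's theorem,'' \emph{Proc. Amer. Math. Soc.}, vol.~117, pp.~279--283, 1993.
\bibitem{bkk} J.~Bourgain, M.~V. Korobkov, and J.~Kristensen, ``On the Morse--Sard property and level sets of Sobolev and BV functions,'' arXiv:1007.4408, 2010.
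\bibitem{whitney} H.~Whitney, ``A function not constant on a connected set of critical points,'' \emph{Duke Math. J.}, vol.~1, pp.~514--517, 1935.
\bibitem{dribas} R.~V. Dribas, A.~S. Golovnev, and N.~A. Gusev, ``On the weak Sard property,'' arXiv:2503.23380, 2025.
\bibitem{hurley} M.~Hurley, ``Chain recurrence, semiflows, and gradients,'' \emph{J. Dynam. Differential Equations}, vol.~7, pp.~437--456, 1995.
\end{thebibliography}

\end{document}
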